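# A Short Proof of Near-Linear Time Training for (Overparametrized) Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van den Brand, Peng, Song and Weinstein [BPSW21] proved that an approximate Gauss-Newton method halves the training error of a wide two-layer ReLU network in every iteration, at a cost near-linear in the size $mnd$ of the Jacobian. Their proof combines separate stability results for the Jacobian and the Gram matrix with a high-accuracy regression solver based on sketching.

We give a short proof built on one application of Hoeffding's inequality: near initialization, the product $J(U)J(V)^\top$ of *any two* Jacobians is close to the kernel matrix $K$. This estimate shows that a constant-accuracy regression step halves the error, and that multiplying by $K^{-1}$ already achieves that accuracy. The resulting algorithm costs $O(mnd)$ per iteration and needs no sketch and no inner loop. The same convergence proof covers the original algorithm.

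## 1 Introduction

Second-order methods train overparametrized networks in very few iterations. For a sufficiently wide two-layer network with $m$ neurons and $n$ data points in $\mathbb R^d$, each Gauss-Newton step reduces the training error by a constant factor [ZMG19, CGH+19]. The step is expensive, however. It solves a linear system in the Gram matrix $G_t=J_tJ_t^\top$ of the Jacobian, and forming this matrix directly takes about $mn^2$ operations. The main theorem of [BPSW21] lowers the cost to $\tilde O(mnd+n^3)$ and keeps the constant-factor decrease.

Their proof has two parts. The algorithmic part builds a fresh preconditioner in every iteration, from a subspace embedding and a QR decomposition, and then runs gradient descent to relative accuracy about $\sqrt{\lambda/n}$. The analytic part imports three lemmas from [CGH+19, SY19], proves a fourth on perturbations of the Jacobian, and splits the new error into three terms. We show that most of this can be dropped.

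### 1.1 Our Result

Let $f_t\in\mathbb R^n$ be the predictions at time $t$, let $y$ be the labels, and let $\lambda>0$ be the least eigenvalue of the kernel matrix in Eq. (2).

**Theorem 1.1.** *Consider a two-layer ReLU network with independent Gaussian initial weights, balanced output signs (see Remark 1.2), and width*
$$m=\Omega\big(\max\{\lambda^{-4}n^4,\ \lambda^{-2}n^2\log(n/\delta)\}\big).$$
*With probability at least $1-\delta$, every iteration of Algorithm 1 below, and every iteration of the algorithm of [BPSW21], satisfies*
$$\|f_{t+1}-y\|_2\le\tfrac12\|f_t-y\|_2 .$$
*An iteration costs $O(mnd)$ for the former and $\tilde O(mnd+n^3)$ for the latter. Both reach training loss $\epsilon$ in time $\tilde O(mnd\log(1/\epsilon))$.*

This recovers Theorem 1.1 of [BPSW21], whose second width term has an additional factor $d$. Their bound $\tilde O((mnd+n^\omega)\log(1/\epsilon))$ follows without fast matrix multiplication, because $n^3\le m$ at this width.

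| Task | In [BPSW21] | Here |
|---|---|---|
| Initial error | Lemma C.2 (imported) | Lemma B.2 (proved) |
| Least eigenvalue of $G_0$ | Lemma C.3 (imported) | Lemma B.1 |
| Drift of $G_t$ | Lemma C.5 (imported) | Lemma B.1 |
| Linearization error | Lemma C.4 and a three-term split | Lemma B.1 |
| Preconditioner | Sketch and QR in every iteration | $K^{-1}$, by Lemma B.1 |
| Regression | Inner loop, to accuracy $O(\sqrt{\lambda/n})$ | One product, to accuracy $1/6$ |

*Table 1: Ingredients of the two proofs. The last two rows on the right refer to Algorithm 1.*

**Remark 1.2 (output signs).** In [BPSW21] the output signs $a\in\{\pm1\}^m$ are fixed during training, but no rule for choosing them is given. Some rule is needed, since a network with all $a_r=1$ cannot fit a negative label. We treat two rules (Section 3.2).

- For *balanced* signs, chosen in one greedy pass, the constant in $\Omega(\cdot)$ depends only on the bound on the labels.
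- For independent *uniform* signs, we prove the theorem with the term $\lambda^{-4}n^4$ multiplied by $\log(5/\delta)$.

The original argument also hides a dependence on $\delta$ for uniform signs. Each initial output is then asymptotically $\mathcal N(0,1/2)$, so the $O(1)$ bound in its Lemma C.2 must grow with $1/\delta$. Its final proof also invokes $m=\tilde\Omega(\lambda^{-4}n^4)$.

**Techniques.** We never bound a Jacobian, or a difference of Jacobians, on its own. The dynamics of the error involve Jacobians only through $n\times n$ products $J(U)J(V)^\top$, so we compare these directly with $K$. The only outside result used for Algorithm 1 is Hoeffding's inequality.

### 1.2 Related Work

**Second-order methods.** Zhang, Martens and Grosse [ZMG19] analyze the exact Gauss-Newton step for ReLU networks of width $\Omega(\lambda^{-4}n^4\delta^{-3})$, and Cai et al. [CGH+19] analyze it for smooth activations. These proofs, like the later one in [XDK+24], pair an eigenvalue bound with a separate Jacobian perturbation bound. We keep the standard induction, also used in [BPSW21], in which geometric decay of the error confines the weights. Measuring an approximate step by its relative residual goes back to the inexact Newton methods of [DES82].

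**Preconditioning.** Preconditioning by a fast sketch is due to Rokhlin and Tygert [RT08]. The fixed preconditioner $K^{-1}$ is not new either: Geifman, Barzilai, Basri and Galun [GBBG24] observe that it can replace $G_t^{-1}$ in wide networks. Their theorem assumes an activation with Lipschitz derivative and an unspecified large width, so it does not give Theorem 1.1.

**Overparametrization.** Du, Zhai, Póczos and Singh [DZPS19] use entrywise concentration of $G_0$, together with the fact that only neurons with small margin change their activation. Song and Yang [SY19] sharpen their bounds. Lemma B.1 merges these two ideas into one step. The product of an averaged Jacobian with the current one appears in [OS19], and a two-point condition of the form (1) is used in [HXAP20] to compare early gradient descent with a linear model.

Our contribution is a direct proof of this condition for ReLU at the required radius, and the observation that it replaces both parts of the proof in [BPSW21].

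## 2 Technical Overview

Let $\mathcal B$ be the set of weights in which every neuron is within distance $\tau=\lambda/(16n)$ of its initial value. The key estimate is that, with high probability,
$$\|J(U)J(V)^\top-K\|\le\lambda/8\qquad\text{for all }U,V\in\mathcal B. \tag{1}$$

Up to the factor $\langle x_i,x_j\rangle$, entry $(i,j)$ of the product is the fraction of neurons that are active on $x_i$ under $U$ and on $x_j$ under $V$. This fraction lies between two averages of independent indicators, neither of which depends on $U$ or $V$. Hoeffding's inequality for those two averages gives (1).

We then use (1) three times.

1. With $U=V=W_t$, it gives $\lambda_{\min}(G_t)\ge7\lambda/8$. The steps are therefore short, and the iterates stay in $\mathcal B$.
2. With $V=W_t$ and $U$ on the segment from $W_t$ to $W_{t+1}$, it bounds the linearization error of the step.
3. With $U=V=W_t$ again, it gives $\|G_tK^{-1}-I\|\le1/8$, so $K^{-1}$ solves every regression problem to constant accuracy.

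## 3 Preliminaries

### 3.1 Model and Problem Setup

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ and labels with $\|y\|_2\le Y\sqrt n$ for a constant $Y$. (The label bound is implicit in [BPSW21].) Fix signs $a\in\{\pm1\}^m$ and let $\phi(z)=\max\{z,0\}$. For $W=(w_1,\dots,w_m)\in\mathbb R^{md}$, the prediction vector $f(W)\in\mathbb R^n$ and the loss are
$$f(W)_i=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi(\langle w_r,x_i\rangle),\qquad \mathcal L(W)=\frac12\|f(W)-y\|_2^2 .$$
The Jacobian $J(W)\in\mathbb R^{n\times md}$ has $(i,r)$-th block $\frac{a_r}{\sqrt m}\,x_i^\top\,\mathbf 1[\langle w_r,x_i\rangle\ge0]$. For the iterates $W_t=(w_1(t),\dots,w_m(t))$ we write
$$f_t=f(W_t),\qquad e_t=f_t-y,\qquad J_t=J(W_t),\qquad G_t=J_tJ_t^\top .$$

The kernel matrix is given by
$$K_{ij}=\langle x_i,x_j\rangle\,p_{ij},\qquad p_{ij}=\Pr_{w\sim\mathcal N(0,I_d)}\big[\langle w,x_i\rangle\ge0,\ \langle w,x_j\rangle\ge0\big]=\frac{\pi-\arccos\langle x_i,x_j\rangle}{2\pi}. \tag{2}$$
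The closed form is standard [CS09, ADH+19]: in a plane containing $x_i$ and $x_j$, the event is a wedge of angle $\pi-\arccos\langle x_i,x_j\rangle$. We assume $\lambda=\lambda_{\min}(K)>0$. Note that $\lambda\le K_{11}=1/2$.

### 3.2 Initialization

The vectors $w_r(0)\sim\mathcal N(0,I_d)$ are independent. Let $h_r=(\phi(\langle w_r(0),x_i\rangle))_{i\in[n]}$, so that $f_0=m^{-1/2}\sum_ra_rh_r$. Each sign rule comes with a parameter $B$, which will bound $\|e_0\|_2/\sqrt n$.

- **Balanced signs.** For $r=1,\dots,m$, choose $a_r$ so that $\langle a_rh_r,\sum_{s<r}a_sh_s\rangle\le0$. This is the textbook greedy rule for balancing vectors [AS16], and it takes $O(mnd)$ time. Set $B=Y+2$.
- **Uniform signs.** Draw the $a_r$ uniformly, independently of each other and of $W_0$. Set $B=Y+2\sqrt{\log(5/\delta)}$.

## 4 Our Algorithm

Both algorithms take steps of the following kind.

**Definition 4.1.** Step $t$ is *accurate* if $W_{t+1}=W_t-J_t^\top g_t$ for some $g_t\in\mathbb R^n$ with
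$$\|G_tg_t-e_t\|_2\le\tfrac16\|e_t\|_2 .$$

**Theorem 4.2 (formal version of Theorem 1.1).** *Use either sign rule, and let*
$$m\ge\max\big\{2000\,B^2\lambda^{-4}n^4,\ \ 128\,\lambda^{-2}n^2\log(6n^2/\delta)\big\}. \tag{3}$$
*With probability at least $1-\delta$, the following hold.*

1. *Every sequence of accurate steps from $W_0$ satisfies $\|e_{t+1}\|_2\le\frac12\|e_t\|_2$ for all $t$.*
2. *Every step of Algorithm 1 is accurate. Its setup and each of its steps take $O(mnd)$ time.*
3. *Every step of the algorithm of [BPSW21] is accurate and takes $\tilde O(mnd+n^3)$ time.*

*Both algorithms reach loss $\epsilon$ in $T=O(\log(Bn/\epsilon))$ steps and $\tilde O(mnd\log(1/\epsilon))$ time.*

> **Algorithm 1** (Gauss-Newton with the fixed preconditioner $K^{-1}$)
>
> 1. Initialize $W_0$ and $a$ as in Section 3.2.
> 2. Compute $K$ from Eq. (2) and invert it.
> 3. For $t=0,\dots,T-1$, set $g_t\leftarrow K^{-1}(f_t-y)$ and $W_{t+1}\leftarrow W_t-J_t^\top g_t$.

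### 4.1 A one-step regression solver

The following lemma takes the place of the regression solver of [BPSW21].

**Lemma 4.3.** *If $\|G-K\|\le\lambda/8$, then $\|GK^{-1}b-b\|_2\le\frac18\|b\|_2$ for every $b\in\mathbb R^n$.*

*Proof.* We have $GK^{-1}b-b=(G-K)K^{-1}b$ and $\|K^{-1}\|=1/\lambda$. ∎

**Remark 4.4.** Exact arccosines are not needed. Computing each entry of $K$ to within $1/m$ takes $\operatorname{polylog}(m)$ operations per arccosine. By (3), the result $\hat K$ satisfies $\|\hat K-K\|\le n/m\le\lambda/48$. The same proof then gives relative residual at most $(\frac18+\frac1{48})/(1-\frac1{48})=\frac7{47}<\frac16$ for $\hat K^{-1}$.

## 5 Conclusion and Open Problems

At the width assumed in [BPSW21], the estimate that makes Gauss-Newton converge also supplies a preconditioner for the whole run. Sketching remains useful when the Gram matrix is not close to a known matrix, as in the application to convex optimization in [BPSW21], which we do not revisit.

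We leave open whether the factor $\log(5/\delta)$ can be removed for uniform signs. It would also be interesting to find the smallest width at which a fixed preconditioner still halves the error.

## A Appendix

**Organization.** This section collects notation and elementary tools. Section B proves Parts 1 and 2 of Theorem 4.2, and Section C deduces Part 3.

### A.1 Notation

For a matrix $A$, we write $\|A\|$ for the spectral norm and $\kappa(A)$ for the ratio of the largest to the smallest singular value. Logarithms are natural, and $\delta,\epsilon\in(0,1/2]$. Time counts arithmetic operations. The notation $\tilde O$ hides factors polylogarithmic in $m,n,d,1/\delta$ and $T$.

### A.2 Probability Tools

**Lemma A.1 (Hoeffding [Hoe63]).** *Let $X$ be the average of $m$ independent random variables with values in $[0,1]$, and let $\tau>0$. Each of the events $X\ge\mathbb E X+\tau$ and $X\le\mathbb EX-\tau$ has probability at most $e^{-2m\tau^2}$.*

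**Fact A.2 (folklore).** *Let $Z_1,\dots,Z_n$, possibly dependent, satisfy $\mathbb Ee^{sZ_i}\le e^{s^2/2}$ for all real $s$. Then $\mathbb E\exp\big(\frac1{4n}\sum_iZ_i^2\big)\le\sqrt2$.*

*Proof.* For an independent $\xi\sim\mathcal N(0,1)$, we have $\mathbb Ee^{Z_i^2/4}=\mathbb Ee^{\xi Z_i/\sqrt2}\le\mathbb Ee^{\xi^2/4}=\sqrt2$. Average over $i$ and use convexity of the exponential. ∎

### A.3 Basic Facts

**Fact A.3.** *For all $W,W'\in\mathbb R^{md}$,*
$$f(W')-f(W)=\int_0^1J\big((1-s)W+sW'\big)(W'-W)\,\mathrm ds .$$

*Proof.* For all real $\alpha,\beta$ we have $\phi(\beta)-\phi(\alpha)=(\beta-\alpha)\int_0^1\mathbf 1[(1-s)\alpha+s\beta\ge0]\,\mathrm ds$. Apply this to each neuron and each data point. ∎

## B Analysis of the Algorithm

Throughout, we assume (3). Recall that $\tau=\lambda/(16n)$ and that $\mathcal B$ is the convex set
$$\mathcal B=\{W:\ \|w_r-w_r(0)\|_2\le\tau\text{ for all }r\in[m]\}.$$

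**Lemma B.1 (products of two Jacobians).** *With probability at least $1-\delta/3$, Eq. (1) holds. That is, $\|J(U)J(V)^\top-K\|\le\lambda/8$ for all $U,V\in\mathcal B$.*

*Proof.* Fix $i,j\in[n]$. Since $a_r^2=1$, the signs cancel, and entry $(i,j)$ of $J(U)J(V)^\top$ equals $\langle x_i,x_j\rangle\,q_{ij}$ with
$$q_{ij}=\frac1m\sum_{r=1}^m\mathbf 1\big[\langle u_r,x_i\rangle\ge0,\ \langle v_r,x_j\rangle\ge0\big].$$
Let $z_r=\min\{\langle w_r(0),x_i\rangle,\langle w_r(0),x_j\rangle\}$. Moving a neuron by at most $\tau$ changes each inner product by at most $\tau$. Hence, for all $U,V\in\mathcal B$,
$$\frac1m\sum_{r=1}^m\mathbf 1[z_r\ge\tau]\ \le\ q_{ij}\ \le\ \frac1m\sum_{r=1}^m\mathbf 1[z_r\ge-\tau].$$

The two outer averages do not involve $U$ or $V$. The $z_r$ are independent, and $\Pr[z_r\ge0]=p_{ij}$. As the minimum of two standard Gaussians, $z_r$ falls in any given interval of length $\tau$ with probability at most $2\tau/\sqrt{2\pi}\le\tau$. So both outer averages have mean within $\tau$ of $p_{ij}$.

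By Lemma A.1 and a union bound, except with probability $2n^2e^{-2m\tau^2}\le\delta/3$, we have $|q_{ij}-p_{ij}|\le2\tau$ for all $i,j$ and all $U,V\in\mathcal B$. Every entry of $J(U)J(V)^\top-K$ is then at most $2\tau$ in absolute value, so its norm is at most $2n\tau=\lambda/8$. ∎

**Lemma B.2 (initial error).** *With probability at least $1-\delta/3$, we have $\|e_0\|_2\le B\sqrt n$.*

*Proof.* It suffices to show $\|f_0\|_2\le(B-Y)\sqrt n$.

*Balanced signs.* The greedy rule gives
$$m\|f_0\|_2^2\le\sum_r\|h_r\|_2^2\le\sum_r\sum_i\langle w_r(0),x_i\rangle^2 .$$
Applying Fact A.2 to each of the independent neurons yields $\mathbb E\exp(m\|f_0\|_2^2/(4n))\le2^{m/2}$. By Markov's inequality, $\Pr[\|f_0\|_2^2>4n]\le(\sqrt2/e)^m\le\delta/3$.

*Uniform signs.* For $z\sim\mathcal N(0,1)$ independent of $a_r$,
$$\mathbb Ee^{sa_r\phi(z)}=\mathbb E\cosh(s\phi(z))\le\mathbb E\cosh(sz)=e^{s^2/2}.$$
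By independence over $r$, the coordinates of $f_0$ satisfy the hypothesis of Fact A.2. By Markov's inequality, $\Pr[\|f_0\|_2^2>4n\log(5/\delta)]\le\sqrt2\,\delta/5\le\delta/3$. ∎

*Proof of Theorem 4.2, Parts 1 and 2.* Assume the conclusions of Lemmas B.1 and B.2. The rest of the argument is deterministic. We prove the following claim by induction on $t$.

> $(\ast)$ If steps $0,\dots,t-1$ are accurate, then $W_0,\dots,W_t\in\mathcal B$, and each of these steps at least halves $\|e\|_2$.

The case $t=0$ is trivial. Suppose that $(\ast)$ holds for $t$ and that steps $0,\dots,t$ are accurate.

**The weights stay in $\mathcal B$.** For $k\le t$, Eq. (1) gives $\lambda_{\min}(G_k)\ge7\lambda/8$, and accuracy gives $\|G_kg_k\|_2\le\frac76\|e_k\|_2$. Thus
$$\|g_k\|_2\le\frac4{3\lambda}\|e_k\|_2 . \tag{4}$$
For every neuron $r$, it follows that
$$\|w_r(t+1)-w_r(0)\|_2\ \le\ \sum_{k=0}^t\frac{\|g_k\|_1}{\sqrt m}\ \le\ \sqrt{\frac nm}\cdot\frac4{3\lambda}\sum_{k=0}^t\|e_k\|_2\ \le\ \frac{8Bn}{3\lambda\sqrt m}\ \le\ \tau .$$
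The first inequality holds because each block of $J_k$ has norm at most $1/\sqrt m$. The second uses Cauchy-Schwarz and (4), the third uses $\|e_k\|_2\le2^{-k}B\sqrt n$, and the last uses (3). So $W_{t+1}\in\mathcal B$.

**The error halves.** By Fact A.3, $e_{t+1}=e_t-Hg_t$, where
$$H=\int_0^1J\big((1-s)W_t+sW_{t+1}\big)J_t^\top\,\mathrm ds .$$
The segment from $W_t$ to $W_{t+1}$ lies in $\mathcal B$, so (1) places both $H$ and $G_t$ within $\lambda/8$ of $K$. By accuracy and (4),
$$\|e_{t+1}\|_2\ \le\ \|e_t-G_tg_t\|_2+\|G_t-H\|\,\|g_t\|_2\ \le\ \Big(\frac16+\frac\lambda4\cdot\frac4{3\lambda}\Big)\|e_t\|_2\ =\ \frac12\|e_t\|_2 .$$
This proves $(\ast)$, and with it Part 1.

**Algorithm 1 is accurate.** If its first $t$ steps are accurate, then $W_t\in\mathcal B$ by $(\ast)$, so $\|G_t-K\|\le\lambda/8$. By Lemma 4.3, the next step is accurate too.

**Running time.** Since $m\ge n^4$, forming and inverting $K$ takes $O(n^2d+n^2\operatorname{polylog}(m)+n^3)=O(mnd)$ time. Each step computes $f_t$, $K^{-1}e_t$ and $J_t^\top g_t$, in $O(mnd)$ time altogether. Finally, $\mathcal L(W_T)\le4^{-T}B^2n$, which is at most $\epsilon$ after $T=O(\log(Bn/\epsilon))$ steps. ∎

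## C Application: The Sketching-Based Algorithm

Part 1 holds for any solver. For the algorithm of [BPSW21], it therefore remains only to check that its solver stops quickly. This is the usual sketch-and-precondition calculation [RT08, BPSW21], and we include it for completeness. The solver calls a subsampled randomized Hadamard transform, which has the following guarantee.

**Lemma C.1 ([Tro11]; see [BG13, Lemmas 1.3 and 4.1]).** *Let $A\in\mathbb R^{N\times n}$ with $N\ge n$, and let $\gamma\in(0,1/2)$. There is a random matrix $S$ with $O(n\log^2(N/\gamma))$ rows such that $SA$ can be computed in $O(Nn\log N)$ time and, with probability at least $1-\gamma$,*
$$\tfrac45\|Ax\|_2^2\le\|SAx\|_2^2\le\tfrac65\|Ax\|_2^2\qquad\text{for all }x\in\mathbb R^n .$$

In iteration $t$, the solver draws a fresh $S$ for $A=J_t^\top$ and finds, by QR decomposition, a matrix $R$ such that $SAR$ has orthonormal columns. With $M=R^\top G_tR$ and $z_0=0$, it iterates
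$$z_{j+1}=z_j-M(Mz_j-R^\top e_t).$$
It returns $g_t=Rz_j$ once $\|G_tRz_j-e_t\|_2\le\epsilon_0\|e_t\|_2$. As in Lemma 4.2 of [BPSW21], the tolerance is relative. We take their value $\epsilon_0=\frac16\sqrt{\lambda/n}$. Any $\epsilon_0\le\frac16$ works, and it enters the cost only through $\log(1/\epsilon_0)$.

*Proof of Theorem 4.2, Part 3.* Take $\gamma=\delta/(3T)$. With probability at least $1-\delta$, all $T$ sketches succeed and the conclusions of Lemmas B.1 and B.2 hold. By the stopping rule, every completed step is accurate. So $(\ast)$ gives $W_t\in\mathcal B$ at the start of iteration $t$, and $\lambda_{\min}(G_t)\ge7\lambda/8$. Also, $\|G_t\|\le\operatorname{tr}G_t\le n$.

By Lemma C.1, the eigenvalues of $M$ lie in $[5/6,5/4]$, so $\|I-M^2\|\le9/16$. Each inner iteration multiplies the vector $Mz_j-R^\top e_t=R^\top(G_tRz_j-e_t)$ by $I-M^2$. Hence
$$\|G_tRz_j-e_t\|_2\le\kappa(R)\,(9/16)^j\,\|e_t\|_2,\qquad\text{where}\quad\kappa(R)^2=\kappa(SA)^2\le\tfrac32\kappa(G_t)\le\frac{2n}\lambda .$$

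The solver therefore stops after $O(\log(n/(\lambda\epsilon_0)))=O(\log m)$ inner iterations. Each takes $O(mnd)$ time when $M=R^\top J_tJ_t^\top R$ is applied one factor at a time. The sketch and the QR decomposition take $\tilde O(mnd+n^3)$ time. The bound on $T$ is the same as in Section B, and $n^3\le m$ gives the total time $\tilde O(mnd\log(1/\epsilon))$. ∎
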